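# Subadditive Duals Nearly Match Every Semidefinite Formulation of an Integer Program of Bounded Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a pure integer program in equality form whose solutions have coordinate sum at most a fixed number $\ell$. We prove that, if the convex hull of its solutions has a semidefinite description of size $R$, then $O(R^{1+\varepsilon})$ inequalities of its subadditive dual already give the optimal value for every objective. If all solutions are 0-1 vectors, it is enough that the semidefinite description be a relaxation with a constant gap on nonnegative objectives. The implied constant depends only on $\ell$, $\varepsilon$ and the gap.

**Key Words**

1. Integer programming.
2. Subadditivity.
3. Semidefinite programming.
4. Extended formulations.

---

The main result of this paper (Theorem 2) is that, for each integer program of bounded cardinality, a suitable part of the subadditive dual is almost as small as the best semidefinite formulation. The number of rows and the entries of the columns are unrestricted.

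The question comes from Jeroslow [7], who carried Gomory's subadditive description of the group problem [3] over to the unrelaxed program. He showed that convex subadditive functions yield only the linear programming bound, when the right-hand side is in the relative interior of the cone of the columns. He then remarked, without proof, that formulations which close the gap usually contain an enumeration. The subadditive dual is such an enumeration, since it lists the ways of adding two partial solutions. His theorem leaves open whether a convex formulation with extra variables can do without this list. We show that, at bounded cardinality, no linear or semidefinite formulation improves on the exponent of the shortest list.

The closest earlier results are those of Chan, Lee, Raghavendra and Steurer [1] and of Lee, Raghavendra and Steurer [10]. They compare arbitrary linear and semidefinite relaxations of constraint satisfaction problems with the standard hierarchies. Kothari and Lin [9] and Pelleriti and Pokutta [12] have since obtained exponential semidefinite lower bounds for particular families. Faenza, Muñoz and Pokutta [2] show that formulations based on treewidth cannot be much improved in the worst case. Our comparison holds for each individual program, loses only $\varepsilon$ in the exponent, and replaces a semidefinite program by a linear one.

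Section 1 states the theorem and its consequences. Section 2 constructs valid inequalities which are not sums of squares of a certain restricted kind. Section 3 shows that a small semidefinite description would make them such sums. Section 4 completes the proof.

## Section 1: Restricted Duals and the Main Theorem

We study the program

$$\text{(P)}\qquad \min \sum_{a\in A}\pi_a t_a\quad\text{subject to}\quad \sum_{a\in A}m_at_a=d,\qquad t_a\ge 0\text{ and integer},$$

with $A$ finite and $m_a,d\in\mathbb R^p$. Let $S$ be its set of solutions. We assume that $S\ne\emptyset$, and we delete the columns which no solution uses. We say that (P) has *cardinality at most* $\ell$ if $\sum_a t_a\le\ell$ for all $t\in S$. A *vertex* means a vertex of $\operatorname{conv}S$. Partitioning a set into at most $\ell$ members of a given family is an example.

An *addition* is a pair $(u,v)$ of vectors. A set $\mathcal D$ of additions *derives* a solution if the columns of that solution, listed with multiplicity, can be merged into $d$ by repeatedly replacing some $u,v$ with $(u,v)\in\mathcal D$ by $u+v$. We consider only additions which can occur in such a derivation. The *restricted dual* is the finite linear program

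$$(\mathrm D_{\mathcal D})\qquad \max F(d)\quad\text{subject to}\quad F(m_a)\le\pi_a\ \ (a\in A),\qquad F(u+v)\le F(u)+F(v)\ \ ((u,v)\in\mathcal D).$$

Let $\Delta$ be the least size of a set $\mathcal D$ which derives every vertex.

**Lemma 1:** Let (P) have bounded cardinality, and let $\mathcal D$ derive every vertex. Then $(\mathrm D_{\mathcal D})$ and (P) have the same value for every $\pi$, and $\operatorname{conv}S$ is a projection of a polyhedron with $|A|+|\mathcal D|$ inequalities.

**Proof:** Adding the constraints along a derivation of an optimal vertex bounds $F(d)$ by the value of (P). The value function of (P) is finite and subadditive on partial sums of solutions, and it attains this bound.

The linear programming dual of $(\mathrm D_{\mathcal D})$ has equality constraints, a nonnegative variable $t_a$ for each column, and a nonnegative variable for each addition. Its projection on $t$ has the same minimum as $S$ for every $\pi$, so it equals $\operatorname{conv}S$. Q.E.D.

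This is the usual formulation attached to a dynamic program [11]. It follows in particular that every minimal inequality of (P) has the form $\sum_aF(m_a)t_a\ge F(d)$, with subadditivity required only on $\mathcal D$.

A *semidefinite description* of a set $K$ expresses it as a finite union of nonempty sets $K_i$, where $K_i$ is an affine image of an affine section of the cone of real positive semidefinite matrices of order $R_i$. Its *size* is $\sum_i(R_i+1)$. A single piece gives the usual notion. Several pieces allow, for instance, the leaves of an enumeration.

**Theorem 2:** For every $\ell$, $\alpha\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let (P) have cardinality at most $\ell$, and let $K\supseteq S$ have a semidefinite description of size at most $R$. Suppose that either

a) $K\subseteq\operatorname{conv}S$; or

b) all solutions are 0-1 vectors, and $\inf_{t\in K}\pi t\ge\frac1\alpha\min_{t\in S}\pi t$ for all $\pi\ge0$.

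Then $|A|+\Delta\le CR^{1+\varepsilon}$.

A linear formulation with $N$ inequalities is a semidefinite description of size $N+1$. Hence, for fixed $\ell$, the smallest exact semidefinite formulation, the smallest exact linear formulation, and the smallest exact restricted dual all have size $(|A|+\Delta)^{1-o(1)}$. For 0-1 programs the same is true of relaxations with any fixed gap.

**Corollary 3:** For fixed $\ell$ and rational data, one can find in polynomial time an exact linear formulation of $\operatorname{conv}S$ which has $O(R^{1+\varepsilon})$ inequalities, for every $R$ as in Theorem 2.

**Proof:** List the vertices and, for each vertex $y$, its at most $(\ell!)^2$ derivations $\tau$. Minimize $\sum_g z_g$, over additions $g$, subject to $\sum_\tau\lambda_{y\tau}=1$, $\lambda\geq0$, and $\lambda_{y\tau}\le z_g$ whenever $\tau$ uses $g$. The optimum is at most $\Delta$. The additions with $z_g\ge(\ell!)^{-2}$ derive every vertex, and there are at most $(\ell!)^2\Delta$ of them. Apply Lemma 1 and Theorem 2. Q.E.D.

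Some bound on the cardinality is necessary. The $n\times n$ assignment polytope has $n^2$ inequalities. But for $n\ge6$, each derivation of an assignment produces a sum of $j$ columns with $n/3\le j\le2n/3$, and such a sum belongs to only $j!\,(n-j)!$ assignments. Thus $\Delta$ is exponential in $n$ (compare [8]). We also note that our proof uses compactness, and gives no explicit value of $C$.

We use the set $K$ only through the following standard lemma [4], [15].

**Lemma 4:** Under the hypotheses of Theorem 2 there are matrices $Q_y\succeq0$ of order $R$, for $y\in S$, such that every affine function nonnegative on $K$ agrees on $S$ with $y\mapsto\operatorname{tr}(PQ_y)$ for some $P\succeq0$. Moreover, $|A|\le\ell R$.

**Proof:** In each piece, restrict the matrices to the span of the ranges of the feasible ones, so that some feasible matrix is positive definite. By semidefinite duality, a nonnegative affine function on the piece has the form $\operatorname{tr}(P_iQ)+c_i$, with $P_i\succeq0$ and $c_i\ge0$. Take $P=\bigoplus_i(P_i\oplus c_i)$. For each $y$ choose one piece containing it and a preimage $Q$. Let $Q_y$ be $Q\oplus1$ in that block and zero elsewhere.

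We can choose at least $|A|/\ell$ solutions $y_1,y_2,\dots$, each using a column $a_j$ which the earlier ones do not use. The inequality $t_{a_j}\ge0$ holds on $K$. Its matrix $P$ annihilates the ranges of the earlier $Q_{y_i}$, but not that of $Q_{y_j}$. So the span of these ranges grows at each step, and there are at most $R$ steps. Q.E.D.

## Section 2: Valid Inequalities Which Are Not Sums of Squares

Throughout this section and the next, fix a prime $q$, a vector $w$ of $e$ positive integers with sum $|w|\le\ell$, and a subspace
$$X\subseteq\{h\in\mathbb F_q^e : h\cdot w=0\}.$$
Later, $w$ will list the multiplicities of the columns in a solution.

A *part* is a nonzero integer vector $I$ with $0\le I\le w$. A *view* is a subspace $W$ of the dual space $X^*$. The view $W$ *sees* $I$ if the form $h\mapsto h\cdot I$ belongs to $W$. Put
$$X_I=\{h\in X:h\cdot I\ne0\},\qquad X_W=\{h\in X:c(h)\ne0\text{ for some }c\in W\}.$$
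Then $W$ sees $I$ exactly when $X_I\subseteq X_W$. A subscript $i$ in place of $I$ refers to the $i$-th unit vector.

Let $\mathcal W$ be a nonempty family of views. The *constructible* parts form the smallest set which contains the unit vectors and has this property: if $I,J$ are constructible, $I+J\le w$, and one view of $\mathcal W$ sees both, then $I+J$ is constructible.

A *frame* $V$ is a disjoint union of sets $V_h$, $h\in X$. We write $\mathbb F_q^V$ for the vector space with basis $V$. A *tuple on* $T\subseteq X$ is a choice $v=(v_h)_{h\in T}$ with $v_h\in V_h$. It is *full* if $T=X$. When $X_I\subseteq T$, put
$$x_I(v)=\sum_{h\in T}(h\cdot I)\,v_h\in\mathbb F_q^V .$$

Let $\mathrm{Sq}(\mathcal W)$ consist of the functions of a full tuple which have the form
$$\Big\|\sum_{W\in\mathcal W}p_W(v|X_W)\Big\|^2,$$
where the $p_W$ take values in a Hilbert space. For a finite frame this is a closed convex cone. Indeed, it is generated by the squares from a finite-dimensional space of real functions, and those squares whose values sum to one form a compact set.

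Finally, functions $f_1,\dots,f_e$ from a vector space over $\mathbb F_q$ to $[0,D]$ are *$D$-valid* if
$$\sum_{i}\sum_{j=1}^{w_i}x_{ij}=0\quad\text{implies}\quad\sum_i\sum_{j=1}^{w_i}f_i(x_{ij})\ge D .$$

**Theorem 5:** Suppose that $w$ is not constructible, and let $\alpha\ge1$. Then there are $D>0$, a finite frame $V$ with all $V_h$ nonempty, and $D$-valid functions on $\mathbb F_q^V$, such that

$$s(v)=\sum_i w_if_i(x_i(v))-D/\alpha \tag{1}$$

does not belong to $\mathrm{Sq}(\mathcal W)$.

The proof starts from a function on parts which is not subadditive, although no two views together can detect this.

Fix an integer $\kappa\ge\alpha\ell$. Let $\varphi_0(I)=1$ if $I$ is constructible, and $\varphi_0(I)=\kappa+1$ otherwise. List the ordered pairs of views in $\mathcal W$ as $\omega_1,\dots,\omega_b$, each pair twice. Let $\varphi_j(I)=1$ if $I$ is a sum of constructible parts, each seen by a view of $\omega_j$, and $\varphi_j(I)=\kappa+1$ otherwise. Then

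$$\varphi_j=\varphi_0\ \text{ on every part seen by a view of }\omega_j. \tag{2}$$

To check this, let $\omega_j=(W,W')$ and suppose that $W$ sees $I$. If $I$ is constructible, then $\varphi_j(I)=1$. Conversely, let $\varphi_j(I)=1$. Write $I=I'+I''$, where $I'$ collects the summands seen by $W$. Each of $I'$ and $I''$ is zero or constructible, since its summands are seen by a single view. Now $W$ sees $I$ and $I'$, hence also $I''$. So $I$ is constructible.

Put $n=(\kappa+1)b$ and $D=n(\kappa+1)$. Let $\Phi$ be the set of sums $\sum_{j=0}^b n_j\varphi_j$ with nonnegative integers $n_j$ of total $n$. The quantity $\varphi_j(I)+\varphi_j(J)-\varphi_j(I+J)$ is at least $1$ for $j\ge1$. For $j=0$ it is at least $-\kappa$, and it is positive if one view of $\mathcal W$ sees $I$ and $J$. Therefore every $\varphi\in\Phi$ is subadditive on the parts seen by any one view of $\mathcal W$, and

$$\varphi\text{ is subadditive on all parts if }n_0<b. \tag{3}$$

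A *system* is a frame together with functions $F_I:\mathbb F_q^V\to\{0,\dots,D\}$, one for each part, such that
$$F_{I+J}(x+x')\le F_I(x)+F_J(x'),$$
and such that $F_I(0)$ equals $n\varphi_0(I)$ if $X_I=\emptyset$ and equals $D$ otherwise. In particular $F_w(0)=D$, so $F_1,\dots,F_e$ are $D$-valid.

Two systems $F',F''$ which agree on the intersection of their frames extend to a system on the union. Take
$$F_I(x)=\min\big(\{D\}\cup\{F'_{I'}(x')+F''_{I''}(x''):I'+I''=I,\ x'+x''=x\}\big),$$
where $I'$ or $I''$ may be zero, in which case its vector and its value are zero. This is subadditive. If $x$ lies in the span of the first frame, then $x''$ lies in the span of the intersection, so $F_I(x)=F'_I(x)$. The same holds for the second frame. We call this operation *amalgamation*.

By Fraïssé's theorem [6, Section 7.1], there is consequently a countable system $\Omega$ which contains a copy of every finite system, and in which every isomorphism between finite subsystems extends to an automorphism.

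We shall also use the following theorem of Herwig and Lascar [5, Theorem 3.2].

> Fix a finite relational language and a finite set $\mathcal T$ of finite structures. Call a structure $\mathcal T$-free if no member of $\mathcal T$ has a homomorphism into it. Let $M_0$ be a finite substructure of a $\mathcal T$-free structure $M$. Then there is a finite $\mathcal T$-free structure $M_1$, having $M_0$ as a substructure, such that every partial automorphism of $M_0$ which extends to an automorphism of $M$ extends to an automorphism of $M_1$.

**Lemma 6:** Suppose that Theorem 5 fails. Then there are uniformly bounded vectors $p_W(a)$ in a real Hilbert space, for $W\in\mathcal W$ and tuples $a$ on $X_W$ in $\Omega$, such that every full tuple $v$ satisfies

$$\Big\|\sum_Wp_W(v|X_W)\Big\|^2=\sum_iw_iF_i(x_i(v))-D/\alpha, \tag{4}$$

and the inner products $\langle p_W(a),p_{W'}(a')\rangle$ are invariant under the automorphisms of $\Omega$.

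**Proof:** Give $\Omega$ a unary relation for each $V_h$. For each $i$ and each integer $0\le c<D$, give it the relation $F_i(x_i(v))=c$ on tuples on $X_i$. If $X_i$ is empty, no relation is needed, since $F_i(0)$ is a fixed constant.

Let $\mathcal T$ consist of the configurations which violate $D$-validity: tuples $v^{ij}$, $j\le w_i$, with $\sum x_i(v^{ij})=0$ and with prescribed values of total less than $D$. There are finitely many. A homomorphism from one of them respects the sets $V_h$, so it preserves the zero sum. Hence $\Omega$ is $\mathcal T$-free.

Take a finite subsystem $M_0$ meeting every $V_h$, and obtain $M_1$ from the theorem. Disjoint copies of its unary relations form a finite frame. Let $f_i(x_i(v))$ be the least $c$ whose relation holds at $v$, or the fixed constant if $X_i=\emptyset$. Put $f_i=D$ wherever this gives no value. These functions are $D$-valid and invariant under $\operatorname{Aut}M_1$, and they agree with $F_i$ on the vectors $x_i(v)$ from $M_0$. By assumption, the function (1) is $\|p\|^2$ with $p=\sum_Wp_W$.

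We can bound the $p_W$ independently of $M_1$. Fix a full tuple $v^0$, and put
$$p^T(v)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,p\big(v|T',\,v^0|(X\setminus T')\big).$$
Then $p=\sum_Tp^T$, and $p^T=0$ unless $T$ lies in some $X_W$. Assign each remaining $T$ to one such $W$. Since $\|p\|^2\le\ell D$, this gives new summands with $\|p_W\|\le3^{|X|}\sqrt{\ell D}$.

Average the real parts of their inner products over $\operatorname{Aut}M_1$. On $M_0$ the resulting kernel is positive semidefinite, satisfies (4), and is invariant under isomorphisms between subsystems. Let $M_0$ exhaust $\Omega$, and pass to a pointwise convergent subsequence. The limit is the Gram kernel of the required vectors. Q.E.D.

**Lemma 7:** For fixed $W,W'$, the inner product $\langle p_W(a),p_{W'}(a')\rangle$ of Lemma 6 depends only on the system induced on $a$, the system induced on $a'$, and the set of $h$ with $a_h=a'_h$.

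**Proof:** By invariance, it depends only on the system induced on $a\cup a'$. Take two such systems which agree on the span of $a$ and on the span of $a'$. Their pointwise maximum is a system. Each can be raised to the maximum one entry at a time, in order of increasing $|I|$, and all intermediate stages are systems.

It therefore suffices to compare systems $F\le F'$ which differ in one entry $F_I(x)$, where the support of $x$ meets both $a\setminus a'$ and $a'\setminus a$.

Take copies $a^1,\dots,a^N$ of $a$ and $a'^1,\dots,a'^N$ of $a'$, all sharing $a\cap a'$ and otherwise disjoint. Pull back $F$ along the linear map which identifies each copy with its original. This is a system which induces $F$ on each $a^i\cup a'^j$. The copies $x^{ij}$ of $x$ are distinct, and $x^{ij}$ lies in the span of only one of these unions.

Let $H$ be a Hadamard matrix of order $N$. Raise the entry at $(I,x^{ij})$ to $F'_I(x)$ whenever $H_{ij}=1$. The subadditivity inequalities with $I$ on the left still hold, because $F'$ is a system. The others still hold because their left sides are unchanged.

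Embed this system in $\Omega$. The inner product at $(a^i,a'^j)$ is $\beta+\beta'H_{ij}$, where $\beta\pm\beta'$ are the two values being compared. As $H$ has operator norm $\sqrt N$ and the vectors are bounded,
$$\sum_{i,j}H_{ij}(\beta+\beta'H_{ij})=O(N^{3/2}),\qquad \sum_{i,j}H_{ij}=O(N^{3/2}).$$
Letting $N$ grow through powers of two gives $\beta'=0$. Q.E.D.

Independence statements of this kind are familiar from the unitary representations of automorphism groups of homogeneous structures; see [14].

**Proof of Theorem 5:** Suppose that it fails. For $\varphi\in\Phi$, say that a tuple $v$ on $T$ has *type* $\varphi$ if, on its span, $F_I(x_I(v))=\varphi(I)$ whenever $X_I\subseteq T$, and all other values are $D$. Such tuples exist on each $X_W$. They exist on $X$ if $\varphi$ is subadditive. The restriction of a tuple of type $\varphi$ has type $\varphi$.

For $T\subseteq X_W\cap X_{W'}$, amalgamation provides tuples of type $\varphi$ on $X_W$ and $X_{W'}$ which agree exactly on $T$. Let $g_{WW'}(\varphi,T)$ be the inner product of their vectors. By Lemma 7 this is well defined, and it depends on $\varphi$ only through the parts seen by $W$ or $W'$. We claim that, for all $\varphi\in\Phi$,

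$$\sum_{W,W'}g_{WW'}(\varphi,X_W\cap X_{W'})=\sum_iw_i\varphi(i)-D/\alpha, \tag{5}$$

where $\varphi(i)$ is the value at the $i$-th unit vector.

For $n_0<b$ this follows from (3) and (4). For $n_0\ge b$, form the alternating sum of each side over the points
$$\varphi+\sum_{j\in Z}(\varphi_j-\varphi_0)\in\Phi,\qquad Z\subseteq\{1,\dots,b\}.$$
By (2), each term on the left is unaffected by one of the $b$ increments, so its alternating sum is zero. The right side is affine and $b\ge2$, so its alternating sum is also zero. The points with $Z\ne\emptyset$ have smaller $n_0$. Hence (5) follows by induction.

Now take $\varphi=n\varphi_0$, and drop it from the notation. The right side of (5) is $n|w|-n(\kappa+1)/\alpha<0$. We show that the left side is nonnegative.

Define $\hat g$ by $g_{WW'}(T)=\sum_{T'\subseteq T}\hat g_{WW'}(T')$. The left side of (5) is then

$$\sum_{T\subseteq X}\ \sum_{W,W':\ T\subseteq X_W\cap X_{W'}}\hat g_{WW'}(T). \tag{6}$$

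Fix $T$ contained in some $X_W$, and a tuple $v$ on $T$ of type $\varphi$. For each $W$ with $T\subseteq X_W$ and each $T'\subseteq T$, amalgamate $N$ tuples on $X_W$ of type $\varphi$ which agree with $v$ on $T'$ and otherwise consist of new elements. Embed the result in $\Omega$, and let $\bar p_W(T')$ be the average of the vectors of these $N$ tuples. Then
$$\langle\bar p_W(T'),\bar p_{W'}(T'')\rangle=g_{WW'}(T'\cap T'')+O(1/N).$$
By inclusion and exclusion, the squared norm of $\sum_W\sum_{T'\subseteq T}(-1)^{|T'|}\bar p_W(T')$ tends to the inner sum in (6). So (6) is nonnegative, a contradiction. Q.E.D.

## Section 3: The Form of a Small Factorization

In this section $R$ tends to infinity along a sequence, while $q$, $w$ and $X$ stay fixed. A quantity is *small* if it is $O(R^{-\delta})$ for some $\delta>0$. All operators have norms bounded independently of $R$.

For each $R$ we are given a nonempty set $Y$ with $|Y|\le R^{O(1)}$, an integer $n$ (unrelated to that of Section 2), and points $\bar y\in X\otimes\mathbb F_q^n$ for $y\in Y$. We regard $\bar y$ as an $e\times n$ matrix with rows $\bar y_i$, and we assume that its columns span $X$. Each $c\in X^*$ gives a vector $c(\bar y)\in\mathbb F_q^n$. A *$W$-fiber* is a class of elements of $Y$ having the same $c(\bar y)$ for all $c\in W$.

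Let $\mathcal H$ be the Hilbert space of functions $Y\to\mathbb C^R$. Let $E_{c,z}$ be multiplication by the indicator of $c(\bar y)=z$. An operator $M$ on $\mathcal H$ is

- *$W$-invariant* if it commutes with all $E_{c,z}$, $c\in W$;
- *$c$-light* if $\max_z\|E_{c,z}M\|$ is small;
- *$W$-pure* if it is $W$-invariant and is $c$-light for every $c\notin W$.

**Lemma 8:** Let $M$ be $W_0$-invariant, and let $\eta>0$. Then, up to an operator of small norm, $M$ is a sum of a fixed number of terms $\Pi_jB_j$. Here $\Pi_j$ is a $W_j$-pure orthogonal projection, $W_j\supseteq W_0$, and $\operatorname{rank}\Pi_j=O(R^\eta\operatorname{rank}M)$.

**Proof:** We first make three observations.

1) If $M_1$ is $W$-pure and $M_2$ is $c$-light, then $M_1M_2$ is $c$-light. For either $M_1$ commutes with $E_{c,z}$, or it is itself $c$-light. Hence a $W$-pure operator times a $W'$-pure operator is $(W\cap W')$-pure.

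2) Given a fixed number of $W$-pure operators $M_i$, there is a $W$-pure projection $\Pi$, of rank at most $\sum\operatorname{rank}M_i$, with every $(1-\Pi)M_i$ small. Indeed, suppose that the lightness bounds are $O(R^{-\delta})$. Let $\Pi$ be the spectral projection of $\sum M_iM_i^*$ for the eigenvalues at least $R^{-\delta}$. Then $\|(1-\Pi)M_i\|^2\le R^{-\delta}$. Also $\Pi\preceq R^\delta\sum M_iM_i^*$, which gives $\|E_{c,z}\Pi\|^2=O(R^{-\delta})$ for $c\notin W$.

3) Given a fixed number of pure operators $M_i$ whose views contain $W_0$, there is a product $T$ of a fixed number of factors $1-\Pi$ with every $TM_i$ small. Each $\Pi$ is a pure projection whose view contains $W_0$, and has rank $O(\sum\operatorname{rank}M_i)$.

To see this, treat the views containing $W_0$ in order of decreasing dimension. At the turn of $W$, apply 2) to all current $W$-pure terms, and multiply all terms on the left by $1-\Pi$. The $W$-pure terms become small. Any other term $M'$, with view $W'$, becomes $M'-\Pi M'$. By 1), the new term is pure for $W\cap W'$, a view which has not yet been treated. Its rank is at most that of $M'$.

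We now prove the lemma by downward induction on $\dim W_0$. For $W_0=X^*$, the operator $M$ is pure and 2) applies.

Otherwise, for $c\notin W_0$, let $\Pi_c$ be the spectral projection of $\sum_zE_{c,z}MM^*E_{c,z}$ for the eigenvalues at least $R^{-\eta/2}$. It is invariant for the view spanned by $W_0$ and $c$. Taking traces shows that its rank is $O(R^{\eta/2}\operatorname{rank}M)$. Moreover $\|E_{c,z}(1-\Pi_c)M\|^2\le R^{-\eta/2}$, so $(1-\Pi_c)M$ is $c$-light.

Decompose each $\Pi_c$ by induction, with $\eta/2$ in place of $\eta$. Apply 3) to all the pure projections obtained. Then every $T\Pi_c$ is small, so $TM$ differs from $T(1-\Pi_c)M$ by a small operator. By 1), $TM$ is $c$-light for every $c\notin W_0$. It is also $W_0$-invariant, so 2) applies to it. Finally, $(1-T)M$ telescopes into terms of the required form. Q.E.D.

**Theorem 9:** Let $Q_y\succeq0$, $y\in Y$, have order $R$. Suppose that, for every $D$ and all $D$-valid functions on $\mathbb F_q^n$, there is $P\succeq0$ with

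$$\operatorname{tr}(PQ_y)=\sum_iw_if_i(\bar y_i)-D/\alpha\qquad(y\in Y). \tag{7}$$

Let $\eta>0$. Then one can mark $O(R^{1+\eta})$ fibers so that the following holds for all large $R$. For at least half of the $y\in Y$, the part $w$ is constructible from the family $\mathcal W(y)$ of views whose fiber through $y$ is marked.

**Proof:** Let $M$ be the projection of $\mathcal H$ on the space of functions $y\mapsto Q_y^{1/2}\xi$, $\xi\in\mathbb C^R$. It has rank at most $R$. Decompose it by Lemma 8, with $W_0=0$. Each $\Pi_j$ is block diagonal over the $W_j$-fibers. Mark the fibers of its nonzero blocks, and also the single fiber of the zero view. This marks $O(R^{1+\eta})$ fibers.

Suppose that the conclusion fails. Then, along a subsequence, there is a fixed family $\mathcal W$ from which $w$ is not constructible, such that $Y'=\{y:\mathcal W(y)=\mathcal W\}$ contains a constant fraction of $Y$. Let $J$ be multiplication by the indicator of $Y'$. Then $J\Pi_j=0$ unless $W_j\in\mathcal W$. We keep only the indices with $W_j\in\mathcal W$, and put $\Lambda_j=J\Pi_jJ$. This is a $W_j$-pure operator with $0\preceq\Lambda_j\preceq1$.

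We shall contradict Theorem 5 in three steps.

*Step 1: Certain products vanish.* Fix $k$, and let $\theta:\mathbb F_q^n\to\mathbb F_q^k$ be a uniformly random linear map. For each $y$, the point $\theta\bar y$ is uniform in $\Gamma=X\otimes\mathbb F_q^k$, because the columns of $\bar y$ span $X$. Write $L_0=(\mathbb F_q^k)^*$. For $\gamma\in\Gamma^*=X^*\otimes L_0$, let $\chi_\gamma$ be the corresponding complex character of $\Gamma$. Let $U_\gamma$ be multiplication by $\chi_\gamma(\theta\bar y)$.

A *letter* is a pair $(j,\gamma)$, and it stands for the operator $U_\gamma\Lambda_jU_\gamma^*$. A *word* is a product of letters. A subspace $L\subseteq L_0$ *covers* the letter if
$$\gamma\in W_j\otimes L_0+X^*\otimes L .$$
In that case, by the invariance of $\Lambda_j$, the letter depends on $\theta$ only through the forms $l\circ\theta$, $l\in L$.

Read a fixed word from left to right, starting with $L=0$. Call a letter *new* if the current $L$ does not cover it. After a new letter, enlarge $L$ by at most $\dim X$ dimensions so as to cover it.

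For a new letter, extend a basis of the current $L$ to a basis $(l_s)$ of $L_0$, and write $\gamma=\sum c_s\otimes l_s$. Some $s$ has $l_s\notin L$ and $c_s\notin W_j$. Average over $l_s\circ\theta$, holding the other basis forms fixed. The preceding letters do not change. The new letter averages to a unitary conjugate of $\sum_zE_{c_s,z}\Lambda_jE_{c_s,z}$, whose norm is $O(R^{-\delta})$, with $\delta>0$ independent of $k$.

For the Hilbert–Schmidt norm and $0\preceq\Lambda\preceq1$, we have $\|B\Lambda\|_2^2\le\operatorname{tr}(B^*B\Lambda)$. So each new letter multiplies the expected squared norm of the word by $O(R^{-\delta})$, and no letter increases it. The initial value is $\dim\mathcal H\le R^{O(1)}$.

Hence there is an $m$, independent of $k$, with the following property. Call a set of letters *narrow* if one subspace of dimension at most $m$ covers all of them. Then every fixed word whose set of letters is not narrow tends to zero in norm, in probability. There are countably many words. By a diagonal choice, there are sets $\Theta_R$ of maps $\theta$, of probability tending to one, on which each such word tends to zero uniformly.

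*Step 2: Slacks are sums of squares.* Let $f_i$ be $D$-valid on $\mathbb F_q^k$, and put $\sigma(x)=\sum_iw_if_i(x_i)-D/\alpha$ for $x\in\Gamma$. We claim that

$$\sigma(x)=\sum_\Sigma\|p_\Sigma(x)\|^2, \tag{8}$$

where $\Sigma$ runs over the narrow sets of letters, and $p_\Sigma$ is a combination, with coefficients in a Hilbert space, of the functions $\overline{\chi_\gamma}$ with $(j,\gamma)\in\Sigma$ for some $j$.

The functions $f_i\circ\theta$ are $D$-valid. Let $P_\theta$ be their matrix in (7), and put $g_\theta(y)=Q_y^{1/2}P_\theta^{1/2}$. Then $\|g_\theta(y)\|_2^2=\sigma(\theta\bar y)$, and $M$ fixes each column of $g_\theta$.

Take the direct sum of copies of $\mathcal H$ over these columns and over $\theta\in\Theta_R$, and let all operators act blockwise. The vector $g=(g_\theta)/\sqrt{|\Theta_R||Y'|}$ has bounded norm. Let
$$E_x=|\Gamma|^{-1}\sum_\gamma\overline{\chi_\gamma(x)}\,U_\gamma ,$$
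which is multiplication by the indicator of $\theta\bar y=x$. Then $\|E_xJg\|^2\to\sigma(x)/|\Gamma|$.

Pass to an ultraproduct of these Hilbert spaces. That is, take bounded sequences of vectors, with inner products given by limits along a fixed nonprincipal ultrafilter, and divide by the null sequences. Bounded sequences of operators act on this space, and sums, products and adjoints are preserved. In this space,
$$Jg=\sum_jg_j,\qquad g_j=J\Pi_jB_jg,\qquad \|E_xJg\|^2=\sigma(x)/|\Gamma| ,$$
and every word whose set of letters is not narrow is zero. Since $\Lambda_j=(J\Pi_j)(J\Pi_j)^*$, the vector $g_j$ lies in the closure of the range of $\Lambda_j$.

For a letter $\lambda$, let $Z_\lambda$ be the projection on the closed span of the ranges of all words containing $\lambda$. (This is its central support.) That span is invariant under every letter, and letters are self-adjoint, so $Z_\lambda$ commutes with every word. It therefore preserves the range of every word, and so commutes with every $Z_\mu$.

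By induction on $|\Sigma|$, moving words past these projections, the range of $\prod_{\lambda\in\Sigma}Z_\lambda$ lies in the closed span of the ranges of the words containing all letters of $\Sigma$. Thus the mutually orthogonal projections
$$Z^\Sigma=\prod_{\lambda\in\Sigma}Z_\lambda\prod_{\lambda\notin\Sigma}(1-Z_\lambda),$$
whose sum is $1$, vanish unless $\Sigma$ is narrow.

Put $p_\Sigma(x)=|\Gamma|^{1/2}Z^\Sigma E_xJg$. Then (8) holds. The vector $U_\gamma g_j$ lies in the range of $Z_{(j,\gamma)}$, so $Z^\Sigma U_\gamma g_j=0$ unless $(j,\gamma)\in\Sigma$. This proves the claim.

*Step 3: Removing the covering subspaces.* Take $V$, $D$, $f_i$ and $s$ from Theorem 5 for the family $\mathcal W$. For each $u\in V$ choose $k^2$ independent uniform vectors of $\mathbb F_q^k$, its *representatives*. As $k\to\infty$, both of the following hold with probability tending to one.

- Any $2\ell|X|$ or fewer of the chosen vectors are linearly independent.
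- For each $L\subseteq L_0$ of dimension at most $m$ and each $u$, the restrictions to $L$ of the representatives of $u$ take each value in $L^*$ with frequency within $k^{-1/4}$ of $1/|L^*|$.

For the first, there are polynomially many possible relations, each of probability $q^{-k}$. For the second, Hoeffding's inequality bounds each of $q^{O(k)}$ failures by $2\exp(-2k^{3/2})$. Fix a choice with both properties.

Whenever $v$ is a full tuple and $\rho_h$ represents $v_h$ for each $h$, put
$$f'_i\Big(\sum_hh_i\rho_h\Big)=f_i(x_i(v)).$$
Put $f'_i=D$ elsewhere on $\mathbb F_q^k$. By linear independence, these functions are well defined, and a zero sum of at most $\ell$ such arguments gives a zero sum in $\mathbb F_q^V$. So they are $D$-valid. Their slack satisfies $\sigma(\sum_hh\otimes\rho_h)=s(v)$. Apply (8) to it.

For a given $\Sigma$, let $L$ be a covering subspace of dimension at most $m$. Choose independent uniform $\zeta_h\in L^*$, $h\in X$. For each $u\in V_h$, choose uniformly a representative $\rho(u)$ among those whose restriction to $L$ is $\zeta_h$. Consider the function
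$$v\mapsto p_\Sigma\Big(\sum_hh\otimes\rho(v_h)\Big).$$
Characters from $X^*\otimes L$ are constant in $v$, and characters from $W\otimes L_0$ depend only on $v|X_W$. So the squared norm of this function belongs to $\mathrm{Sq}(\mathcal W)$.

For each fixed $v$, the distribution of $(\rho(v_h))_h$ is pointwise within a factor $1+o(1)$ of the uniform distribution on representatives, uniformly in $\Sigma$. Take expectations and sum over $\Sigma$. By (8), we obtain a member of $\mathrm{Sq}(\mathcal W)$ equal to $(1+o(1))s$ as $k\to\infty$. The cone is closed, so $s\in\mathrm{Sq}(\mathcal W)$. This contradicts Theorem 5. Q.E.D.

The plan of testing a formulation on random copies of one fixed inequality is that of [1] and [10]. There the copies come from the many placements of a small instance. Here they come from random homomorphisms, which are available for every integer program.

## Section 4: Proof of Theorem 2

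In case a), put $\alpha=1$. We prove the following statement.

> For every $\eta>0$ and all $R$ large in terms of $\ell,\alpha,\eta$, every set $Y_0$ of vertices has at least $R^{-\eta}|Y_0|$ members which are derived by one set of at most $R^{1+\eta}$ additions.

This suffices. By Lemma 4, $|A|\le\ell R$, and there are at most $(\ell R+1)^\ell$ vertices. Applying the statement repeatedly to the vertices not yet derived gives $\Delta=O(R^{1+2\eta}\log R)$. Take $\eta=\varepsilon/3$. Smaller $R$ are covered by enlarging $R$ to a constant.

Suppose that the statement fails along a sequence of programs with $R\to\infty$. We shrink $Y_0$ until Theorem 9 applies. Any group generated by finitely many real vectors is free abelian. So a uniformly random homomorphism from it to a circle sends each nonzero element to a uniform point.

*Sorting the columns into classes.* Keeping a constant fraction of $Y_0$, we may assume that every $y$ uses $e$ columns $a_1(y),\dots,a_e(y)$, with the same vector $w$ of multiplicities. These columns are distinct vectors, since otherwise $y$ would be the midpoint of two other solutions.

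Consider the nonzero vectors among
$$m_{a_i(y)}-m_{a_j(y)}\qquad\text{and}\qquad\sum_iw'_i\,m_{a_i(y)}-d\quad(w'\in\mathbb Z_+^e,\ |w'|\le\ell).$$
Their number is bounded in terms of $\ell$. Hence, for some $\delta=\delta(\ell)>0$, a random homomorphism $\xi$ to $\mathbb R/\mathbb Z$ sends all of them farther than $\delta$ from zero with probability at least $1/2$. Fix a $\xi$ which does so for at least half of the $y$, and keep those.

Divide the circle into a bounded number of arcs of length at most $\delta/\ell$. Keeping a further constant fraction, we may assume that the arc containing $\xi(m_{a_i(y)})$ depends only on $i$. These $e$ arcs are distinct. Let *class* $i$ consist of all columns which $\xi$ sends into the $i$-th of them.

Suppose that some solution uses only columns in classes, with total multiplicity $w'_i$ in class $i$. Call $w'$ its *pattern*. For a kept $y$, the image of $\sum_iw'_im_{a_i(y)}-d$ is within $\delta$ of zero, so this vector is zero. Thus $w'$ also defines a solution on the columns of $y$.

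Since $y$ is a vertex, $w$ is a vertex of the convex hull of the patterns. Therefore the solutions of pattern $w$ are exactly the solutions in some face of $\operatorname{conv}S$. In case b), $w$ is the only pattern. For there $w'\le w=(1,\dots,1)$, and $w'\ne w$ would give a nonempty sum of columns equal to zero, contrary to bounded cardinality.

*Passing to a finite field.* We use a variant of Ruzsa's modelling argument (see [13, Chapter 5]). Put $z_a=|w|m_a-d$. Take $n$ independent uniform homomorphisms $\xi_\nu$ from the group generated by the $z_a$ to $\mathbb R/q\mathbb Z$. *Retain* a column $a$ belonging to a class if every $\xi_\nu(z_a)$ is at distance less than $1/(2\ell)$ from an integer. Let $\iota(a)\in\mathbb F_q^n$ list these integers.

The $z_a$ sum to zero over a solution of pattern $w$. If all its columns are retained, then the $\iota(a)$ also sum to zero.

Put $B=(2\ell)^\ell$. Divide $(\mathbb R/\mathbb Z)^e$ into half-open boxes of side $1/(2\ell)$. Two independent homomorphisms, read modulo one, send the $e$ vectors $z_{a_i(y)}$ to the same box with probability at least $1/B$. Their difference is again uniform. So all columns of a given $y$ are retained with probability at least $B^{-n}$.

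We also want the following property.

$$\text{Two sums of }j\le\ell\text{ retained columns each are equal whenever their sums of }\iota\text{ are equal.} \tag{9}$$

A failure requires one of at most $N=(\ell R+1)^{2\ell}$ nonzero vectors to be sent within distance $1$ of zero by every $\xi_\nu$. This has probability at most $N(2/q)^n$.

Take $n=\lceil\log(2N)/\log(q/2B)\rceil$, so that this probability is at most $B^{-n}/2$. Then some choice satisfies (9) and retains all columns for a fraction at least $B^{-n}/2$ of the $y$. If the prime $q$ is large enough in terms of $\ell$ and $\eta$, this fraction is $\Omega(R^{-\eta/2})$.

Let $\bar y$ be the matrix with rows $\iota(a_i(y))$. Keeping one more constant fraction, we may assume that its column space $X$ is the same for all $y$. Call the remaining set $Y$. Then $|Y|=\Omega(R^{-\eta/2}|Y_0|)$, and $h\cdot w=0$ on $X$. Along a subsequence, $w$ and $X$ are fixed.

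*Verifying (7).* Given $D$-valid functions on $\mathbb F_q^n$, put $\pi_a=f_i(\iota(a))$ for a retained column of class $i$. Put $\pi_a=D$ for every other column. Then $\pi\ge0$. Every solution which has pattern $w$, or which uses a column outside the classes, has $\pi t\ge D$.

In case b) these are all the solutions, so $\pi t-D/\alpha$ is nonnegative on $K$. In case a), add to $\pi t-D$ a large multiple of an affine function which vanishes on the solutions of pattern $w$ and is positive on all other solutions. The result is nonnegative on $K$ and is unchanged on $Y$. In both cases Lemma 4 gives (7).

*Reading off the additions.* Apply Theorem 9 with $\eta/2$. For a part $I$, write $m_I(y)=\sum_iI_im_{a_i(y)}$. If $W$ sees $I$, then $\sum_iI_i\bar y_i$ is constant on each $W$-fiber. By (9), so is $m_I(y)$.

For each marked $W$-fiber, and all parts $I,J$ seen by $W$ with $I+J\le w$, put the addition $(m_I,m_J)$ into $\mathcal D$. Then $|\mathcal D|=O(R^{1+\eta/2})$. Whenever $w$ is constructible from $\mathcal W(y)$, the construction is a derivation of $y$ from $\mathcal D$. So $\mathcal D$ derives at least $|Y|/2$ vertices of $Y_0$.

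For large $R$ we have $|\mathcal D|\le R^{1+\eta}$ and $|Y|/2\ge R^{-\eta}|Y_0|$. This contradicts the choice of the sequence. Q.E.D.

## References

1. S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, "Approximate Constraint Satisfaction Requires Large LP Relaxations," *Journal of the ACM* 63 (2016), article 34.

2. Y. Faenza, G. Muñoz and S. Pokutta, "New Limits of Treewidth-Based Tractability in Optimization," arXiv:1807.02551.

3. R. E. Gomory, "Some Polyhedra Related to Combinatorial Problems," *Linear Algebra and Its Applications* 2 (1969), 451–558.

4. J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of Convex Sets and Cone Factorizations," *Mathematics of Operations Research* 38 (2013), 248–264.

5. B. Herwig and D. Lascar, "Extending Partial Automorphisms and the Profinite Topology on Free Groups," *Transactions of the American Mathematical Society* 352 (2000), 1985–2021.

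6. W. Hodges, *Model Theory*, Cambridge University Press, 1993.

7. R. G. Jeroslow, "Minimal Inequalities," Management Sciences Research Report no. 362, GSIA, Carnegie-Mellon University, April 1975.

8. M. Jerrum and M. Snir, "Some Exact Complexity Results for Straight-Line Computations over Semirings," *Journal of the ACM* 29 (1982), 874–897.

9. P. K. Kothari and A. D. Lin, "Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs," arXiv:2612.02300.

10. J. R. Lee, P. Raghavendra and D. Steurer, "Lower Bounds on the Size of Semidefinite Programming Relaxations," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015), 567–576.

11. R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral Characterization of Discrete Dynamic Programming," *Operations Research* 38 (1990), 127–138.

12. N. Pelleriti and S. Pokutta, "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence," arXiv:2612.35578.

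13. T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

14. T. Tsankov, "Unitary Representations of Oligomorphic Groups," *Geometric and Functional Analysis* 22 (2012), 528–555.

15. M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences* 43 (1991), 441–466.
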